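# On the Query Complexity of Binary Quantizers for Maximizing Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary input $X$ produces a real output $Y$, which is quantized to a bit $Z$. Nguyen and Nguyen asserted that a unique likelihood ratio maximizes $I(X;Z)$, and that bisection finds it in logarithmically many steps. We determine how many quantizers must in fact be evaluated to come within $\epsilon$ of the maximum, when the channel is accessible only through such evaluations. The prior $P(X=1)$ is drawn uniformly from an interval of length $\sigma\ge0$, bounded away from $0$ and $1$, and is known to the designer. For the worst channel, the optimal expected number of evaluations is $\Theta(\epsilon^{-1/6}(\epsilon+\sigma)^{-1/3})$. For additive strictly log-concave noise, with evaluations that also give quantiles and local density information, it is the smaller of this rate and $\Theta(\epsilon^{-2/9}(\epsilon+\sigma)^{-1/9})$. The lower bounds hold for randomized algorithms, and deterministic algorithms attain them. We also show that every nonempty compact subset of $\mathbb R$ is the set of optimal thresholds for some smooth, strictly log-concave additive noise.

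**Index Terms:** Channel quantization, mutual information, threshold, lower bounds, smoothed analysis.

## I. Introduction

A receiver that keeps one bit of each channel output should choose that bit to carry as much information as possible about the input. For a binary input with conditional densities $\phi_0$ and $\phi_1$, it suffices to compare $r(y)=\phi_0(y)/\phi_1(y)$ with a constant $r^*$. What remains is a one-dimensional search, in which each step computes the channel matrix of one candidate quantizer.

Nguyen and Nguyen [1] asserted that the mutual information has a single stationary point along this search, so that $O(\log(1/\epsilon))$ bisection steps suffice. Their journal version [2] instead proposes to determine all locally optimal quantizers. This leaves open how fast a correct search can be.

We answer this question up to constant factors, both for arbitrary channels and for the additive log-concave channels singled out in [1]. Ties between quantizers might seem to require a specially tuned prior. We therefore fix the channel first and then draw the prior from an interval of length $\sigma$, bounded away from $0$ and $1$. In the query model of Section III, the optimal expected numbers of evaluations have the following orders.

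| Length of the interval | Arbitrary channels | Additive strictly log-concave noise |
|---|---|---|
| $0\le\sigma\le\epsilon$ | $\epsilon^{-1/2}$ | $\epsilon^{-1/3}$ |
| $\epsilon\le\sigma\le\epsilon^{1/4}$ | $\epsilon^{-1/6}\sigma^{-1/3}$ | $\epsilon^{-2/9}\sigma^{-1/9}$ |
| $\sigma\ge\epsilon^{1/4}$ | $\epsilon^{-1/6}\sigma^{-1/3}$ | $\epsilon^{-1/6}\sigma^{-1/3}$ |

The rates for arbitrary channels do not improve if the densities are smooth and $r$ is strictly monotonic. Log-concavity helps only when $\sigma$ is below $\epsilon^{1/4}$. Even with log-concave noise and a prior uniform on $[1/4,3/4]$, order $\epsilon^{-1/6}$ evaluations are necessary.

Section II reviews earlier work, and Section III defines the model. Section IV describes how the mutual information depends on the prior. Section V constructs channels with many optimal thresholds. Sections VI and VII prove the lower and upper bounds.

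## II. Related Work

The optimality of likelihood-ratio quantizers follows from Burshtein et al. [3] and was developed for channels by Kurkoski and Yagi [4], [5]. The algorithms in [4] and [6] take a complete discrete channel as input. That the optimum need not be unique can already be seen from the erasure channel, studied by Bhatt et al. [7], which has two mirror-image optimal quantizers. Our examples are smooth, additive and log-concave, and have arbitrary compact sets of optima.

Kartowsky and Tal [8] showed that $O(\epsilon^{-1/2})$ output letters preserve $I(X;Y)$ to within $\epsilon$, matching a bound of Tal [9]. The same exponent governs the approximation of convex curves by chords and tangents [10], [11]. The fixed-prior upper bound $O(\epsilon^{-1/2})$ is thus to be expected. These works approximate an entire channel or curve, which an optimizer need not do. To our knowledge, the lower bounds and the other upper bounds in the table are new.

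Several standard ideas enter the proofs. Randomly perturbing an adversarial instance is the smoothed analysis of Spielman and Teng [12]; see also [13] for continuous optimization. Hiding a bump in a flat function is a classical lower-bound method [14]. We also use increasing differences [15], the counting of nearly optimal cells in branch and bound [16], and adaptive dyadic approximation [17]. Our noise construction starts from the weak-signal criterion for one-bit quantizers, studied for example in [18].

## III. Problem Description

Let $p=P(X=1)$. A quantizer determines the point
$$z=(\alpha,\beta),\qquad \alpha=P(Z=1|X=0),\quad \beta=P(Z=1|X=1).$$
After relabeling $Z$, we may take $\alpha\le\beta$. With $H$ the binary entropy in nats and $q=(1-p)\alpha+p\beta$, the mutual information is
$$I_p(z)=H(q)-(1-p)H(\alpha)-pH(\beta).$$
This function is convex on $[0,1]^2$ and vanishes on the diagonal. Its derivatives are
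$$\partial_\alpha I_p=-(1-p)\int_\alpha^q\frac{ds}{s(1-s)},\qquad \partial_\beta I_p=p\int_q^\beta\frac{ds}{s(1-s)}.\tag{1}$$
Let $I^*(p)$ be the supremum over all binary quantizers. A quantizer is *$\epsilon$-optimal* if it attains at least $I^*(p)-\epsilon$. When $r$ is strictly decreasing, the supremum can be restricted to single thresholds [5].

The algorithm does not know the channel. In one *query* it names either

1. a ratio $\rho>0$, with $Z=1$ if and only if $\phi_0(Y)\le\rho\phi_1(Y)$; or
2. a threshold $h$, with $Z=1$ if and only if $Y\ge h$. For positive densities, $h$ may be specified as a quantile of $\phi_0$ or $\phi_1$.

The answer is $(\alpha,\beta)$. If the quantizer has a single threshold, the answer also contains that threshold and the values there of both densities and all their existing derivatives. One bisection step in [1] uses one ratio query. Computation between queries is free, and the output must be a queried quantizer.

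Fix $\kappa\in(0,1/2)$. Let $0<\epsilon\le1/2$, and let $W\subseteq[\kappa,1-\kappa]$ be a closed interval of length $\sigma\ge0$. The prior $p$ is uniform on $W$ and is given to the algorithm. For each channel, the output must be $\epsilon$-optimal with probability at least $2/3$, over $p$ and the algorithm's randomness. The cost is the supremum over channels of the expected number of queries.

We write $\mathcal Q_{\rm all}(\epsilon,W)$ for the optimal cost over all pairs of densities. We write $\mathcal Q_{\rm lc}(\epsilon,W)$ for the optimal cost over the channels
$$Y=\mu X+N,\tag{2}$$
where $\mu>0$ and the independent noise $N$ has a positive, differentiable, strictly log-concave density $f$, with distribution function $F$. Both $\mu$ and $f$ are unknown. Here $r$ is strictly decreasing, and the threshold $h$ gives the point $z_h=(1-F(h),1-F(h-\mu))$.

Constants $c,C>0$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\kappa$.

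## IV. Structure of the Mutual Information

For $\alpha<\beta$ we use the following notation.

1. $\Delta=\beta-\alpha$, $U=\Delta/\beta$ and $V=\Delta/(1-\alpha)$.
2. $J$ is the supremum of $UV$ over the quantizers of the channel, with $J=0$ if the output is independent of the input.
3. $\hat I_p=2I_p/(p(1-p))$.

Direct substitution gives
$$V\ge U\beta,\qquad \beta=\frac{V}{U+V-UV},\qquad 1-\alpha=\frac{U}{U+V-UV}.\tag{3}$$
The chords from $z$ to $(0,0)$ and $(1,1)$ have slopes $1/(1-U)$ and $1-V$. Hence, along a concave path from $(0,0)$ to $(1,1)$, $U$ is nonincreasing and $V$ is nondecreasing.

**Lemma 1.** *With $G(p,s)=\min\{p,s\}-ps$,*
$$I_p(z)=UV\int_0^1G(p,s)K(s)\,ds,\qquad K(s)=\frac1{(1-U(1-s))(1-Vs)}.\tag{4}$$
*For $p,p'\in[\kappa,1-\kappa]$, the following hold.*

*(a) $p(1-p)UV/2\le I_p\le UV$. In particular, $I^*(p)\asymp J$.*

*(b) If $U,V\le1/2$, then $\hat I_p=UV(1+O(U+V))$ and $|\hat I_p-\hat I_{p'}|\lesssim|p-p'|\,UV(U+V)$.*

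*(c) $\hat I_p^{1/2}=\Delta\,\Gamma_p(\alpha,\beta)$ with $\Gamma_p\ge1$. The factor $\Gamma_p$ extends smoothly to $(0,1)^2$, with derivatives locally bounded uniformly in $p$, and $\Gamma_p(\alpha,\alpha)=(\alpha(1-\alpha))^{-1/2}$.*

*(d) $\sqrt{I_p}$ is a $C$-Lipschitz function of $(\arcsin\sqrt\alpha,\arcsin\sqrt\beta)$. In particular, $|I_p(z)-I_p(z')|\lesssim|z-z'|^{1/2}$.*

*Proof:* See Appendix A.

The next lemma shows that increasing $p$ favors points farther along a concave path.

**Lemma 2.** *In the coordinates $(U,V)\in(0,1)^2$,*
$$\partial_p\partial_U\log I_p\le-\frac{p^2(1-p)^2}{12},\qquad \partial_p\partial_V\log I_p\ge\frac{p^2(1-p)^2}{12}.$$

*Proof:* See Appendix B.

Consequently, separated quantizers are seldom nearly optimal at the same prior.

**Lemma 3.** *Let $\sigma,m,\eta>0$, and let $\mathcal Z_1,\dots,\mathcal Z_n$ be nonempty sets of quantizer points above the diagonal. Suppose that all $z\in\mathcal Z_j$ and $z'\in\mathcal Z_{j+1}$ satisfy*
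$$U'\le U,\qquad V'\ge V,\qquad (U-U')+(V'-V)\ge m.$$
*For $p$ uniform on $W$, the expected number of indices with $\sup_{\mathcal Z_j}I_p\ge(1-\eta)I^*(p)$ is at most $1+C\sqrt{n\eta/(m\sigma)}$.*

*Proof:* See Appendix C.

## V. Non-Uniqueness of the Optimal Quantizer

As $\mu\to0$ in (2), $\hat I_p(z_h)/\mu^2$ tends to $f(h)^2/[F(h)(1-F(h))]$. For the density $\frac12\cos y$ on $(-\pi/2,\pi/2)$, this limit is constant. We now make the mutual information exactly constant on an interval at positive $\mu$, with bounds uniform in $\mu$.

**Theorem 1.** *There is $\mu_0>0$ such that, for all $p_*\in[\kappa,1-\kappa]$ and $0<\mu\le\mu_0$, some positive $C^\infty$ noise density $f$ has the following properties.*

*(a) $(\log f)''<0$ and $|(\log f)'|\lesssim1$ on $\mathbb R$. On $[-3/4,3/4]$, $F$ is within $O(\mu)$ of $(1+\sin y)/2$ in $C^3$.*

*(b) $\hat I_{p_*}(z_h)\le\mu^2$ for every $h$, with equality exactly when $-\pi/4+\mu\le h\le\pi/4$.*

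*Proof:* **Step 1: a reference noise.** Round off the corner of $\min\{3s,\sqrt s\}$ from below. This gives a smooth, concave, increasing function $\psi$ on $[0,1/4]$ with $\psi(s)\le3s$, such that $\psi(s)=3s$ near $0$, $\psi(s)<\sqrt s$ on $(0,1/8)$, and $\psi(s)=\sqrt s$ on $[1/8,1/4]$.

Put $\omega(u)=\psi(u(1-u))$, so that $\omega''=(1-2u)^2\psi''-2\psi'<0$. The solution of $F_*'=\omega(F_*)$ with $F_*(0)=1/2$ is a distribution function with a positive smooth density $f_*$. The derivative $(\log f_*)'=\omega'(F_*)$ is bounded, and $(\log f_*)''=\omega''(F_*)f_*<0$.

Write $F_*=(1+\sin\Theta_*)/2$ with $|\Theta_*|<\pi/2$. Then
$$\Theta_*'=\frac{f_*}{\sqrt{F_*(1-F_*)}}\le\min\{1,\tfrac32\cos\Theta_*\}.\tag{5}$$
Moreover, $\Theta_*'=1$ exactly on $[-\pi/4,\pi/4]$, where $\Theta_*(y)=y$.

**Step 2: straightening a level curve.** Let $\beta=(1-\sin\theta)/2$ and $\alpha=(1-\sin(\theta+s))/2$. By Lemma 1(c), $\Delta\Gamma_{p_*}$ is smooth in $(\theta,s)$, with value $0$ and $s$-derivative $1$ at $s=0$. For $|\theta|\le1.4$ and small $\mu$, the implicit function theorem therefore solves $\hat I_{p_*}=\mu^2$ by
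$$s=\mu+\mu^2e(\theta,\mu),$$
where $e$ is smooth and each of its derivatives is uniformly bounded.

Fix a smooth cutoff $\chi$, equal to $1$ on $[-1.2,1.2]$ and supported in $[-1.3,1.3]$. Define
$$T(\theta)=\theta+\mu+\mu^2\chi(\theta)e(\theta,\mu),\qquad \Psi(\theta)=\lim_{j\to\infty}\big(T^j(\theta)-j\mu\big),$$
where $T^j$ is the $j$th iterate. The sequence is eventually constant on each bounded set. Thus $\Psi$ is smooth and satisfies Abel's equation
$$\Psi(T(\theta))=\Psi(\theta)+\mu.\tag{6}$$

Each orbit has $O(1/\mu)$ points in the support of $\chi$, and $T$ is within $O(\mu^2)$ of a translation in $C^3$. Hence $T^j(\theta)-j\mu-\theta=O(\mu)$ and
$$\log (T^j)'(\theta)=\sum_{i<j}\log T'(T^i(\theta))=O(\mu),$$
uniformly in $j$. Differentiating this sum once and then twice gives $(T^j)''=O(\mu)$ and $(T^j)'''=O(\mu)$. Therefore $\|\Psi-\mathrm{id}\|_{C^3}=O(\mu)$.

Set
$$\tilde\Psi=\mathrm{id}+\chi\cdot(\Psi-\mathrm{id}),\qquad \Theta=\tilde\Psi^{-1}\circ\Theta_*,\qquad F=\frac{1+\sin\Theta}2.\tag{7}$$
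Then $F=F_*$ outside a fixed compact set, and $\|F-F_*\|_{C^3}=O(\mu)$. This proves (a) for small $\mu_0$.

**Step 3: the optimal thresholds.** Suppose first that $|\Theta(h-\mu)|\le1$. Then $|\Theta(h)|\le1.2$, so $\tilde\Psi=\Psi$ at both points. By (1), $I_{p_*}$ is strictly decreasing in $\alpha$ above the diagonal. Together with (6), this gives
$$\hat I_{p_*}(z_h)\le\mu^2\iff\Theta(h)\le T(\Theta(h-\mu))\iff\Theta_*(h)-\Theta_*(h-\mu)\le\mu,\tag{8}$$
and the equality cases correspond. By Step 1, the last inequality always holds. It is an equality exactly when $[h-\mu,h]\subseteq[-\pi/4,\pi/4]$.

Now suppose that $|\Theta(h-\mu)|>1$, so that $|\Theta_*(h)|\ge0.9$. Since $\log f$ is Lipschitz, we have $\log r=O(\mu)$, $U,V=O(\mu)$ and $\Delta=\mu f(h)(1+O(\mu))$, uniformly in $h$. Lemma 1(b) yields
$$\hat I_{p_*}(z_h)=\mu^2\Theta'(h)^2(1+O(\mu))=\mu^2\Theta_*'(h)^2(1+O(\mu)).$$
This is less than $\mu^2$ by (5), because $\frac32\cos0.9<0.94$. ∎

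**Corollary 1.** *For every $p\in(0,1)$ and every nonempty compact $S\subset\mathbb R$, there is a channel (2) with a $C^\infty$ strictly log-concave noise density whose set of optimal thresholds is exactly $S$.*

*Proof:* An increasing affine change of $Y$ preserves the form (2), so we may assume $S\subseteq[-1/2,1/2]$. Apply Theorem 1 with $p_*=p$, a suitable $\kappa$, and a fixed small $\mu$.

Choose a smooth compactly supported $\zeta\ge0$ whose zero set in $[-0.8,0.8]$ is $S$. Let $\Xi(y)$ be $\sum_{j\ge0}\zeta(y-j\mu)$ multiplied by a smooth compactly supported cutoff equal to $1$ on $[-1,1]$. Replace $\Theta_*$ in (7) by $\Theta_*-\gamma\Xi$. For small $\gamma>0$, the density remains positive and strictly log-concave.

For $|h|\le0.8$, the last difference in (8) decreases by $\gamma\zeta(h)$. Hence $\hat I_p(z_h)\le\mu^2$ there, with equality exactly on $S$. On $|h|\ge0.8$, the supremum of $\hat I_p(z_h)$ was strictly below $\mu^2$, and it remains so for small $\gamma$. ∎

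**Remark:** These channels have $r'<0$ and satisfy the assumptions of [1]. They contradict Theorem 3 and Corollary 1(b) of that preprint. The error is in its Lemma 1. In the notation used there, the computation gives $g'(a)=-\frac{ap_0}{(1-a)p_1}f'(a)$, whereas the lemma interchanges $f'$ and $g'$.

## VI. Lower Bounds on the Number of Queries

By Lemma 1(b), moving the prior across $W$ disturbs the flat maximum of Theorem 1 by only $O(\sigma\mu^3)$. We make this comparable to $\epsilon$ and then hide a slightly better threshold in the flat interval.

**Theorem 2.** *With $\bar\sigma=\epsilon+\sigma$,*
$$\mathcal Q_{\rm all}(\epsilon,W)\gtrsim\epsilon^{-1/6}\bar\sigma^{-1/3},\qquad \mathcal Q_{\rm lc}(\epsilon,W)\gtrsim\min\{\epsilon^{-1/6}\bar\sigma^{-1/3},\ \epsilon^{-2/9}\bar\sigma^{-1/9}\}.$$
*The first bound holds already for channels with positive $C^\infty$ densities and $r'<0$.*

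*Proof:* Fix $p_*\in W$ and put $\mu=\mu_0(\epsilon/\bar\sigma)^{1/3}$, decreasing the constant $\mu_0$ if necessary. Call the channel of Theorem 1 the base channel. Since $\sigma\mu^3\le\epsilon$, Lemma 1(b) gives
$$|\hat I_p(z)-\hat I_{p_*}(z)|\lesssim\epsilon\qquad\text{whenever }p\in W\text{ and }U,V=O(\mu).\tag{9}$$
This applies to every threshold of the base channel.

With a large constant $C_1$ to be chosen, set
$$\delta=C_1\frac{\sqrt\epsilon}{\mu}\qquad\text{or}\qquad\delta=C_1\max\Big\{\frac{\sqrt\epsilon}{\mu},\Big(\frac\epsilon\mu\Big)^{1/3}\Big\}$$
for the first and second bound, respectively. In both cases the claim is that $\Omega(1/\delta)$ queries are needed. Since one query is always needed, we may assume that $\delta$ is below a small constant.

Choose $n\gtrsim1/\delta$ points $y_i\in[-1/2,0]$ such that the sets
$$B_i=[y_i,y_i+\delta]\cup[y_i+\mu,y_i+\mu+\delta]\subseteq[-1/2,1/2]$$
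are disjoint. A greedy choice works, because each point excludes positions of total length at most $6\delta$. Fix a smooth $b:\mathbb R\to[0,1]$, supported in $(0,1)$, with $b(1/2)=1$. Put $b_i(y)=b((y-y_i)/\delta)$. Below, $c$ is a small constant independent of $C_1$.

**Channels for the first bound.** Channel $i$ is obtained by subtracting $\tau b_i$ from the distribution function of $\phi_1$, where $\tau=c\mu\delta^2$. The density remains positive, and $(\log r)'$ changes by $O(c\mu)$. On $[-1/2,1/2]$ the base channel has $(\log r)'\le-\mu/2$, by Theorem 1(a). Thus $r'<0$ persists. At the threshold $h_i=y_i+\delta/2$, the difference $\Delta$ increases by $\tau$. In this case put $\vartheta=1$.

**Channels for the second bound.** Channel $i$ has noise distribution function $F+\tau b_i$, where $\tau=c\delta^3$. The change is $O(c)$ in $C^3$, so strict log-concavity persists. At the threshold $h$, $\Delta$ increases by $\tau(b_i(h)-b_i(h-\mu))$, which is $O(\mu)$.

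Moving left from $y_i+\delta/2$ in steps of length $\mu$ takes $b_i$ from $1$ to $0$ within $\lceil\delta/(2\mu)\rceil$ steps. Hence, at some $h_i\in B_i$, $\Delta$ increases by at least $\tau\vartheta$, where now $\vartheta=\min\{1,\mu/\delta\}$.

**The gain in information.** In both cases $\alpha$ and $\beta$ move by at most $\tau$, and $U,V$ remain $O(\mu)$ at $h_i$. By Lemma 1(c), $\hat I_{p_*}^{1/2}$ at $h_i$ increases from $\mu$ by at least
$$\tau\vartheta-O(\mu\tau)\ge\tau\vartheta/2,$$
because $\mu/\vartheta\le\max\{\mu,\delta\}$ is small. Thus $\hat I_{p_*}\ge\mu^2+\mu\tau\vartheta$ there.

The excess $\mu\tau\vartheta$ equals $c\mu^2\delta^2$ in the first case and $c\min\{\mu\delta^3,\mu^2\delta^2\}$ in the second. It is therefore at least $cC_1^2\epsilon$. Thresholds outside $B_i$ give the same points as in the base channel. By (9), for large $C_1$ and every $p\in W$, all $\epsilon$-optimal thresholds of channel $i$ lie in $B_i$, and constant quantizers are not $\epsilon$-optimal.

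**Finding the set $B_i$.** All these channels have strictly monotonic ratios and distribution functions, and their ratios have the same range. Hence a query has the same answer in channel $i$ as in the base channel, unless its threshold in the base channel lies in $B_i$.

Fix the prior and the algorithm's randomness, and run it on the base channel for at most $M=\lfloor n/3\rfloor$ queries. These queries meet at most $M$ of the sets $B_i$. On each remaining channel the algorithm receives the same answers, so it either fails or makes more than $M$ queries. If its cost is $Q$, averaging over $i$, the prior and the randomness gives, by Markov's inequality,
$$\frac23\le\frac Mn+\frac QM.$$
Hence $Q\ge M/3\gtrsim1/\delta$. ∎

## VII. Algorithms Attaining the Lower Bounds

### A. Arbitrary Channels

For $0<t<1$, let $z(t)$ be the answer to the ratio query $t/(1-t)$. Set $z(0)=(0,0)$ and $z(1)=(1,1)$. The point $z(t)$ maximizes $t\beta-(1-t)\alpha$ over all quantizers.

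A *cell* is a dyadic interval $[t_1,t_2]$, of length $\delta$. With $z_i=z(t_i)$ and $d_i=(t_i,1-t_i)$, write
$$z_2-z_1=s_1d_1+s_2d_2.$$
The maximizing property gives $s_1,s_2\ge0$. The *apex* of the cell is $z_0=z_1+s_1d_1$, where its two supporting lines meet. We write $z_i=(\alpha_i,\beta_i)$ for $i=0,1,2$. None of these points depends on $p$.

For any partition of $[0,1]$ into cells, the endpoint and apex points form a concave path from $(0,0)$ to $(1,1)$. Its edges lie on supporting lines, so its convex hull contains every quantizer point above the diagonal. By convexity, $I^*(p)$ is at most the largest value of $I_p$ at a vertex.

**Algorithm 1.** Start with the cells $[0,1/2]$ and $[1/2,1]$. If no apex value exceeds the best queried value by more than $\epsilon$, return the best queried quantizer. Otherwise split a cell of largest apex value by querying its midpoint, and repeat.

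The output is $\epsilon$-optimal. Every split cell satisfies
$$I_p(z_0)\ge I^*(p),\qquad I_p(z_0)>\max\{I_p(z_1),I_p(z_2)\}+\epsilon.\tag{10}$$

**Lemma 4.** *Suppose that (10) holds, that $0<t_1<t_2<1$, and that the apex has $U\ge V$. Put*
$$L=\frac1U\log\frac1{1-U},\qquad U_2=1-\frac{\alpha_2}{\beta_2},\qquad m=U-U_2.$$
*Then the cell contains a point within $U/2$ of $1/2$, and*
$$I_p(z_0)-I_p(z_2)\lesssim L^4\beta_2\,m\,\delta.$$

*Proof:* See Appendix D.

**Theorem 3.** *For every channel and every $p\in[\kappa,1-\kappa]$, Algorithm 1 makes $O(\epsilon^{-1/2})$ ratio queries. If $\sigma>0$, its expected number of queries is also $O(\epsilon^{-1/6}\sigma^{-1/3})$.*

*Proof:* The symmetry $(\alpha,\beta,p,t)\mapsto(1-\beta,1-\alpha,1-p,1-t)$ exchanges $U$ and $V$ and preserves the maximizing property. It therefore suffices to count split cells whose apex has $U\ge V$. Call such a cell *eligible* if it is split for some $p\in W$.

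**Exceptional cells.** By (10), convexity and Lemma 1(d), the apex of an eligible cell is at distance $\gtrsim\epsilon^2$ from both the diagonal and the chord $z_1z_2$. Its distance from the chord is at most $\alpha_2$, as one sees by moving horizontally. It is also at most $\frac{s_1s_2}{s_1+s_2}|d_1-d_2|\le\delta$, since $s_1+s_2\le2$. Hence
$$\delta,\ \alpha_2,\ U\gtrsim\epsilon^2.$$
In particular, there are $O(\log(1/\epsilon))$ possible depths.

At each depth, set aside the two cells touching $0$ and $1$, and the leftmost eligible cell. All other eligible cells have $1-U\ge\alpha_0\gtrsim\epsilon^2$.

Divide the range of $U$ into blocks $2^k\le U/(1-U)<2^{k+1}$. Only $O(\log(1/\epsilon))$ blocks remain relevant. By monotonicity, for each depth and block at most one cell has $U$ in the block and $U_2$ below it. Set these aside too. In total, $O(\log^2(1/\epsilon))$ cells have been removed.

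**Classes of cells.** Define
$$u_k=\min\{1,2^k\},\quad w_k=\min\{1,2^{-k}\},\quad L_k=1+\max\{k,0\},\quad b_k=\min\{1,J/u_k^2\}.$$
Block $k$ has length $O(u_kw_k)$. Its remaining cells have $U\asymp U_2\asymp u_k$ and $L\asymp L_k$. By (3), they also have $\beta_2\le\min\{1,J/U_2^2\}\lesssim b_k$.

Group these cells into classes by $k$, by $\delta=2^{-i}$, and by $2^{-j}\le m/w_k<2^{1-j}$. When a cell is split, Lemma 4 gives
$$\epsilon<I_p(z_0)-I_p(z_2)\lesssim L_k^4b_kw_k2^{-i-j}.\tag{11}$$
Since $j\ge-O(1)$, there are $O(\log^3(1/\epsilon))$ classes. Classes with fewer than four cells thus contribute $O(\log^3(1/\epsilon))$ splits.

Consider a class with $n\ge4$ cells. Their intervals $[U_2,U]$ have disjoint interiors and lie in one block, so $n\lesssim u_k2^j$. Each cell comes within $O(u_k)$ of $1/2$, so $n\lesssim u_k2^i$. Therefore
$$n\lesssim u_k2^{\min\{i,j\}}.\tag{12}$$

**Fixed prior.** We have $\min\{i,j\}=(i+j)/2-|i-j|/2$. Summing (12) subject to (11) gives geometric series, with total
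$$\lesssim\sum_k u_k\Big(\frac{L_k^4b_kw_k}{\epsilon}\Big)^{1/2}\lesssim\epsilon^{-1/2}.$$

**Random prior.** The right endpoint $z_2$ of a split cell satisfies $I_p(z_2)\ge(1-\eta)I^*(p)$, where
$$\eta=CL_k^4b_kw_k2^{-i-j}/J.$$
This follows from (10), (11) and Lemma 1(a). Between consecutive right endpoints in a class, $U$ decreases by at least $w_k2^{-j}$ and $V$ does not decrease. By Lemma 3, the expected number of splits in the class is at most
$$1+C\Big(\frac{nL_k^4b_k2^{-i}}{J\sigma}\Big)^{1/2}.\tag{13}$$
It is also at most $n$. Using $\min\{x,y\}\le x^{1/3}y^{2/3}$ and (12), we bound it by
$$1+C\Big(\frac{u_k^2L_k^4b_k}{J\sigma}\Big)^{1/3}2^{\frac23\min\{i,j\}-\frac i3}.$$
The last exponent is at most $(i+j)/6-|i-j|/6$. Summing subject to (11), the total is at most
$$C\log^3\frac1\epsilon+C\epsilon^{-1/6}\sigma^{-1/3}\sum_kL_k^2w_k^{1/6}\min\Big\{\Big(\frac{u_k^2}J\Big)^{1/3},\Big(\frac J{u_k^2}\Big)^{1/6}\Big\}.$$
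For $k\le0$, the summands decay geometrically on both sides of $u_k=\sqrt J$. For $k>0$, they are at most $(1+k)^22^{-k/6}$. The sum is therefore bounded independently of $J$. Finally, $\log^3(1/\epsilon)\lesssim\epsilon^{-1/6}$. ∎

**Remark:** Substituting $n\lesssim u_k2^i$ and $u_kb_k\le\sqrt J$ in (13) also gives the expected cost $O(J^{-1/4}\sigma^{-1/2}\log^5(1/\epsilon))$. Thus, for fixed $\sigma>0$, hard channels must become weak as $\epsilon\to0$, as they do in Theorem 2.

### B. Additive Log-Concave Noise

**Theorem 4.** *For the channels (2) and $p\in[\kappa,1-\kappa]$, a deterministic algorithm always finds an $\epsilon$-optimal threshold with $O(\epsilon^{-1/3})$ queries. If $\sigma>0$, its expected number of queries is also $O(\epsilon^{-2/9}\sigma^{-1/9})$.*

*Proof:* **Local approximation.** The two conditional medians determine $\mu$. Let $\omega(u)=f(F^{-1}(u))$. This function is positive and concave, because $\omega'=(\log f)'\circ F^{-1}$. A quantile query gives $F^{-1}(u)$, $\omega(u)$ and $\omega'(u)$.

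Query the endpoints of the blocks $[\lambda,2\lambda]$ and $[1-2\lambda,1-\lambda]$ for $\lambda=1/4,1/8,\dots,\lambda_{\min}$, where $\lambda_{\min}\asymp\epsilon^2$. Let $\bar\omega$ be the value of $\omega$ at the outer endpoint of a block. On that block, concavity and positivity give
$$\bar\omega/2\le\omega\le2\bar\omega,\qquad|\omega'|\le2\bar\omega/\lambda.$$

A cell is now a dyadic subinterval $E$ of a block. Write its length as $\lambda d$, and the decrease of $\omega'$ across it as $4\nu\bar\omega/\lambda$. The numbers $\nu$ of nonoverlapping cells in a block sum to at most $1$.

The tangent at an endpoint approximates $\omega$ on $E$ from above, to within $4\bar\omega d\nu$. Integrating $(F^{-1})'=1/\omega$ determines $F^{-1}$ on $E$ to within $O(\lambda d^2\nu/\bar\omega)$. Hence $F$ is known on $F^{-1}(E)$ to within $O(\lambda d^2\nu)$, and $\arcsin\sqrt F$ to within $O(e_E)$, where
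$$e_E=\sqrt\lambda\,d^2\nu.$$
Beyond the outermost blocks, $\arcsin\sqrt F$ is known to within $O(\sqrt{\lambda_{\min}})$.

**The algorithm.** Write $\varphi(h)=\sqrt{I_p(z_h)}$ and $\varphi^*=\max\varphi\asymp\sqrt J$. Start with the blocks as cells and with the set of surviving thresholds $S=\mathbb R$. For $g=1,1/2,1/4,\dots$, do the following.

1. Repeatedly halve each cell with $e_E>g$ for which $F^{-1}(E)$ meets $S\cup(S-\mu)$. By Lemma 1(d), this yields an estimate $\tilde\varphi$ with $|\tilde\varphi-\varphi|\le C_0g$ on $S$.
2. Let $M=\sup_S\tilde\varphi$, and remove from $S$ the thresholds with $\tilde\varphi<M-2C_0g$.
3. If $8C_0g(M+C_0g)\le\epsilon$, query and return any survivor.

Optimal thresholds always survive, so $|M-\varphi^*|\le C_0g$. After step 2, each survivor has $\varphi\ge\varphi^*-4C_0g$, and so loses at most $8C_0g\varphi^*$ in mutual information. The output is therefore $\epsilon$-optimal.

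A stage $g<1$ is reached only if the previous stage did not stop, which forces $g(\varphi^*+g)\gtrsim\epsilon$. Thus every stage has
$$g\gtrsim g_0:=\min\{\sqrt\epsilon,\epsilon/\sqrt J\}\ge\epsilon.$$
In particular, $\lambda_{\min}$ can be chosen so that $\sqrt{\lambda_{\min}}\le g$ throughout, as step 1 requires.

**Fixed prior.** Group the cells of each block into classes by $d=2^{-i}$ and $2^{-j-1}<\nu\le2^{-j}$. A class has $n\lesssim2^{\min\{i,j\}}$ cells. Its cells can be halved only if
$$2^{2i+j}\lesssim\sqrt\lambda/g_0,\tag{14}$$
which leaves $O(\log^3(1/\epsilon))$ classes. Since $\min\{i,j\}\le(2i+j)/3-|i-j|/3$, the number of halvings is
$$\lesssim\sum_\lambda(\sqrt\lambda/g_0)^{1/3}\lesssim g_0^{-1/3}\le\epsilon^{-1/3}.$$
If $J\le\epsilon$, then $g_0^{-1/3}=\epsilon^{-1/6}$, and both assertions follow. Assume from now on that $J>\epsilon$, so that $g_0=\epsilon/\sqrt J$.

**Random prior.** When $E$ is halved, $F^{-1}(E)$ contains $h$ or $h-\mu$ for a survivor $h$ of the previous stage. This threshold satisfies $I_p(z_h)\ge(1-\eta)I^*(p)$, where
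$$\eta=C\sqrt{\lambda/J}\;2^{-2i-j}.$$
Put $m=c\sqrt J\,\lambda2^{-i}$. We claim that the expected number of halvings in the class is $O(1+\sqrt{n\eta/(m\sigma)})$. For $\eta>1/2$ this is immediate from $nm\lesssim1$.

For $\eta\le1/2$, the survivor has $UV\gtrsim J$ by Lemma 1(a). It therefore lies in a region $U+V\ge c'\sqrt J$. This region is convex in $(U,V)$, and (3) shows that $(\alpha,\beta)$ is $O(J^{-1/2})$-Lipschitz on it.

To each cell assign the points $z_h$ in this region with $F(h)\in E$. Discard empty sets, and treat cells in even and odd positions separately. Points assigned to different cells then differ by at least $\lambda2^{-i}$ in $\alpha$, and hence by at least $m$ in $|U-U'|+|V-V'|$. They lie in order on the concave curve $h\mapsto z_h$, so Lemma 3 applies. The case $F(h-\mu)\in E$ is identical, with $\beta$ in place of $\alpha$. This proves the claim.

Combine the claim with the trivial bound $n$, using $\min\{x,y\}\le x^{7/9}y^{2/9}$. The expected number of halvings in the class is
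$$\lesssim1+(J\sigma\sqrt\lambda)^{-1/9}\,2^{\frac89\min\{i,j\}-\frac{i+j}9}.$$
The last exponent is at most $\frac29(2i+j)-\frac7{27}|i-j|$. Summing subject to (14), the total is
$$\lesssim\log^3\frac1\epsilon+\sum_\lambda(J\sigma\sqrt\lambda)^{-1/9}\Big(\frac{\sqrt{\lambda J}}\epsilon\Big)^{2/9}=\log^3\frac1\epsilon+\epsilon^{-2/9}\sigma^{-1/9}\sum_\lambda\lambda^{1/18}.$$
This is $O(\epsilon^{-2/9}\sigma^{-1/9})$. ∎

**Corollary 2.** *For $0<\epsilon\le1/2$ and every closed interval $W\subseteq[\kappa,1-\kappa]$ of length $\sigma\ge0$,*
$$\mathcal Q_{\rm all}(\epsilon,W)\asymp\epsilon^{-1/6}(\epsilon+\sigma)^{-1/3},$$
$$\mathcal Q_{\rm lc}(\epsilon,W)\asymp\min\big\{\epsilon^{-1/6}(\epsilon+\sigma)^{-1/3},\ \epsilon^{-2/9}(\epsilon+\sigma)^{-1/9}\big\}.$$

*Proof:* Theorem 2 gives the lower bounds. For the upper bounds, use the fixed-prior estimates of Theorems 3 and 4 when $\sigma\le\epsilon$, and the expected estimates otherwise. For log-concave noise, run the algorithm with the smaller bound. ∎

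## VIII. Conclusion

The optimal likelihood ratio can be far from unique, even for smooth additive log-concave noise. When the channel is learned through quantizer evaluations, no algorithm has a logarithmic guarantee over this class, even with a random prior. Corollary 2 gives the optimal rates for every interval of priors bounded away from $0$ and $1$. The lower bounds concern black-box access, and do not exclude faster methods for a given parametric family. We have not determined the dependence on $\kappa$, or the rates for quantizers with more than two levels.

## Appendix

### A. Proof for Lemma 1

As a function of $p$, $I_p$ vanishes at $0$ and $1$. Since $q=\beta(1-U(1-p))$ and $1-q=(1-\alpha)(1-Vp)$,
$$-\partial_p^2I_p=\frac{\Delta^2}{q(1-q)}=UV\,K(p).$$
Integrating against the Green function $G$ gives (4). Boundary points follow by continuity.

We have $1\le K(s)\le1/(s(1-s))$, together with
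$$\int_0^1G(p,s)\,ds=\frac{p(1-p)}2,\qquad\int_0^1\frac{G(p,s)}{s(1-s)}\,ds=H(p)\le1.$$
This proves (a).

The kernel $2G(p,s)/(p(1-p))$ is a probability density in $s$, and it is Lipschitz in $p\in[\kappa,1-\kappa]$. For $U,V\le1/2$ we have $K=1+O(U+V)$, which proves (b). Part (c) follows because $\Gamma_p^2$ is the average of $K$ under this density, divided by $\beta(1-\alpha)$.

For (d), let $0<\alpha<\beta<1$. Every $s\in[\alpha,q]$ satisfies $s(1-s)\ge(1-p)^2\alpha(1-\alpha)$. By (1),
$$\sqrt{\alpha(1-\alpha)}\,|\partial_\alpha I_p|\le\int_\alpha^\beta\frac{ds}{\sqrt{s(1-s)}}=\int_0^1\sqrt{UVK(s)}\,ds\le\pi\sqrt{UV}\lesssim\sqrt{I_p}.$$
The same argument applies to $\beta$, and relabeling $Z$ covers $\alpha>\beta$. Thus $\sqrt{I_p}$ has a bounded gradient off the diagonal in the arcsine coordinates. Continuity completes the proof. ∎

### B. Proof for Lemma 2

Put
$$\xi(s)=\partial_U\log K(s)=\frac{1-s}{1-U(1-s)},\qquad D=\int_0^1G(p,s)K(s)\,ds.$$
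Then $\partial_U\log I_p=1/U+D^{-1}\int GK\xi\,ds$. Splitting the integrals at $s=p$ and differentiating gives
$$\partial_p\partial_U\log I_p=\frac1{D^2}\int_0^p\!\int_p^1s(1-s')K(s)K(s')\big(\xi(s')-\xi(s)\big)\,ds'\,ds.$$
Now $D\le1$, $K\ge1$ and $\xi'\le-1$. The right side is therefore at most
$$-\int_0^p\!\int_p^1s(1-s')(s'-s)\,ds'\,ds=-\frac{p^2(1-p)^2}{12}.$$
The second inequality follows from the invariance of (4) under $(p,U,V)\mapsto(1-p,V,U)$. ∎

### C. Proof for Lemma 3

The quantity $V-U$ lies in $[-1,1]$ and increases by at least $m$ at each step. Hence $n-1\le2/m$, which proves the lemma for $\eta>1/2$.

Let $\eta\le1/2$, and put $\Lambda_j(p)=\sup_{\mathcal Z_j}\log I_p$. For $p<p'$ in $W$, $z\in\mathcal Z_j$ and $z'\in\mathcal Z_{j+1}$, integrating Lemma 2 gives
$$\log\frac{I_{p'}(z')}{I_p(z')}\ge\log\frac{I_{p'}(z)}{I_p(z)}+cm(p'-p).$$
This extends to $U=1$ or $V=1$ by continuity. The increment of a supremum lies between the infimum and the supremum of the individual increments. Hence $\Lambda_{j+1}(p)-\Lambda_j(p)-cmp$ is nondecreasing.

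The largest maximizing index $j(p)$ is therefore nondecreasing. Extend it by $1$ to the left of $W$ and by $n$ to the right. Fix $\rho>0$.

An index $j$ counted at $p$ satisfies $\Lambda_j(p)\ge\Lambda_i(p)-2\eta$ for all $i$. If $i=j(p+\rho)<j$, then $p+\rho\in W$ and
$$0\ge\Lambda_j(p+\rho)-\Lambda_i(p+\rho)\ge-2\eta+cm\rho(j-i).$$
Together with the same argument at $p-\rho$, this gives
$$j(p-\rho)-\frac{2\eta}{cm\rho}\le j\le j(p+\rho)+\frac{2\eta}{cm\rho}.$$
Since $\int_W(j(p+\rho)-j(p-\rho))\,dp\le2\rho n$, the expected count is at most
$$1+\frac{2\rho n}\sigma+\frac{4\eta}{cm\rho}.$$
Taking $\rho=\sqrt{\eta\sigma/(mn)}$ proves the lemma. ∎

### D. Proof for Lemma 4

By (10), $s_1,s_2>0$, and the apex lies in the open square above the diagonal. Write $\nabla I_p(z_0)=(-A,B)$ and $r_0=B/A$. From (1) and $U\ge V$,
$$A\ge p(1-p)U,\qquad 0<A,B\le\log\frac1{(1-U)(1-V)}\le2UL.$$
In particular, $r_0\lesssim L$.

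Convexity gives $\nabla I_p(z_0)\cdot(z_0-z)\ge I_p(z_0)-I_p(z)$ for every $z$. Taking $z=z_1$ and $z=z_2$ shows that $r_1<r_0<r_2$, where $r_i=t_i/(1-t_i)$ for $i=1,2$. Taking $z=(0,0)$ and $z=(1,1)$ gives
$$r_0-(1-U)\ge\frac{I_p(z_0)}{A\beta_0}\gtrsim\frac UL,\qquad r_0<\frac1{1-V}\le\frac1{1-U}.$$
Here we used $I_p(z_0)\gtrsim UV\ge U^2\beta_0$. It follows that $r_0/(1+r_0)$ belongs to the cell and is within $U/2$ of $1/2$.

Since $\alpha_2-\alpha_0=r_2(\beta_2-\beta_0)$,
$$m=\frac{\beta_2-\beta_0}{\beta_2}\big(r_2-(1-U)\big),\qquad\text{so}\qquad\beta_2-\beta_0\lesssim\frac{\beta_2mL}U.$$
The cell is dyadic and does not touch $1$, so $1-t_1\le2(1-t_2)$. Hence
$$r_2-r_1=\frac\delta{(1-t_1)(1-t_2)}\le2\delta(1+r_0)^2\lesssim L^2\delta.$$
Combining these estimates,
$$I_p(z_0)-I_p(z_2)\le A(\beta_2-\beta_0)(r_2-r_0)\lesssim L^4\beta_2m\delta.\qquad∎$$

## References

[1] T. Nguyen and T. Nguyen, "On the uniqueness of binary quantizers for maximizing mutual information," arXiv:2001.01836, 2020.

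[2] T. Nguyen and T. Nguyen, "On binary quantizer for maximizing mutual information," *IEEE Trans. Commun.*, 2020.

[3] D. Burshtein, V. Della Pietra, D. Kanevsky, and A. Nádas, "Minimum impurity partitions," *Ann. Statist.*, pp. 1637–1646, 1992.

[4] B. M. Kurkoski and H. Yagi, "Quantization of binary-input discrete memoryless channels," *IEEE Trans. Inf. Theory*, 60(8):4544–4552, 2014.

[5] B. M. Kurkoski and H. Yagi, "Single-bit quantization of binary-input, continuous-output channels," *Proc. IEEE ISIT*, pp. 2088–2092, 2017.

[6] K. Iwata and S. Ozawa, "Quantizer design for outputs of binary-input discrete memoryless channels using SMAWK algorithm," *Proc. IEEE ISIT*, pp. 191–195, 2014.

[7] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy, "Information-distilling quantizers," arXiv:1812.03031.

[8] A. Kartowsky and I. Tal, "Greedy-merge degrading has optimal power-law," arXiv:1701.02119.

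[9] I. Tal, "On the construction of polar codes for channels with moderate input alphabet sizes," *IEEE Trans. Inf. Theory*, 63(3):1501–1509, 2017.

[10] G. Rote, "The convergence rate of the sandwich algorithm for approximating convex functions," *Computing*, 48:337–361, 1992.

[11] C. Daskalakis, I. Diakonikolas, and M. Yannakakis, "How good is the Chord algorithm?" arXiv:1309.7084.

[12] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, 51(3):385–463, 2004.

[13] D. Cortild and C. Cartis, "From worst-case to smoothed complexity in continuous optimization," arXiv:2611.14282, 2026.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, 26(2):305–321, 1978.

[16] R. Munos, "Optimistic optimization of a deterministic function without the knowledge of its smoothness," *Proc. NIPS*, 2011.

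[17] M. Sh. Birman and M. Z. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mat. Sbornik*, 1967.

[18] G. Wang, J. Zhu, and Z. Xu, "Asymptotically optimal one-bit quantizer design for weak-signal detection in generalized Gaussian noise and lossy binary communication channel," arXiv:1805.03024.
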